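\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\jmp}[1]{[\![#1]\!]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qb}{\overline{Q}_h}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mR}{\mathbf{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Holes and outlying eigenvalues]{Holes and outlying eigenvalues of the Schur complement preconditioner for divergence-conforming HDG methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

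\begin{abstract}
We ask whether the steady problem is the worst case for the Schur complement preconditioner of the condensed $H(\mathrm{div})$-conforming HDG scheme for the generalized Stokes and elasticity equations, with constant coefficients and Dirichlet boundary conditions. On any shape-regular mesh of a polygon with $m$ holes, the $(j+m)$-th smallest preconditioned eigenvalue is at least a constant times the $j$-th one of the steady Stokes problem. The constant is independent of the polygon, the mesh size and the model parameters. On simply connected polygons the steady condition number is therefore the largest one, up to such a constant. For every $m$ the shift by $m$ is optimal. In three dimensions the bound on the condition number holds for convex polyhedra, but it fails, with arbitrarily many outlying eigenvalues, on a family of polyhedra homeomorphic to a ball whose inf-sup constants are bounded below.
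\end{abstract}
\maketitle

\section{Introduction}

Hybridizable discontinuous Galerkin (HDG) schemes \cite{CGL} allow most unknowns to be eliminated element by element. For the divergence-conforming schemes of Lehrenfeld and Sch\"oberl \cite{LS}, one pressure unknown per element remains. Fu and Kuang \cite{FK} built a block-diagonal preconditioner for this condensed system that covers the generalized Stokes equations and linear elasticity. They approximate the pressure Schur complement $\mS$ by
\begin{equation}\label{eq:FK}
\widetilde{\mS}=\lambda^{-1}\mM+\mM(\tau\mM+2\mu\mN)^{-1}\mN .
\end{equation}
Here $\mM$ is the mass matrix, $\mN$ is a graph Laplacian on the elements, $\mu$ and $\lambda$ are the material parameters, and $\tau$ is the inverse time step.

For $\lambda=\infty$, the inverse of \eqref{eq:FK} is the sum of a steady part and a Darcy part, as proposed by Cahouet and Chabard \cite{CC}. Uniformity in $\tau$ was first proved under regularity assumptions \cite{BP,KO,MW,OPR}. Mardal, Sch\"oberl and Winther \cite{MSW} extended it to every fixed Lipschitz domain by means of the Bogovski\u{\i} operator; see \cite{HLR} for another HDG scheme. The constants in these results depend on the domain. Recent work on that dependence treats the steady problem. Sande et al.\ \cite{SKKM} consider slender domains, Xin et al.\ \cite{XXZGX} consider periodic arrays of pillars, and Xin, Xie and Gong \cite{XXG} give a distance-weighted pressure norm whose equivalence constants are controlled by the Hardy constant.

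Two features of \cite{FK} suggest that the steady problem contains all of the dependence on the domain. First, the authors observe that their iteration counts depend on the shape of the domain and tend to fall as $\tau$ grows. Second, they derive their lower spectral bound from just two inf-sup conditions, a steady one and a Darcy one \cite[Lemmas 3.5, 3.6 and Theorem 3.2]{FK}. The Darcy constant does not depend on the domain, so only the steady constant would remain. This derivation is not valid in the abstract, however. The two conditions supply two different velocity fields, whereas the lower bound needs one field that is good in both norms. The earlier proofs obtain such a field from regularity or from the Bogovski\u{\i} operator, and to our knowledge its cost has not been compared with the steady inf-sup constant on general domains.

In this paper, we make that comparison for constant coefficients and Dirichlet boundary conditions. The answer in the plane is topological. On a polygon with $m$ holes, the Schur complement is determined by its steady and Darcy parts, up to constants independent of the polygon and up to at most $m$ outlying eigenvalues (Theorem~\ref{th:sum}). Only holes that lie within a fixed multiple of $\sqrt{2\mu/\tau}$ of another boundary component need to be counted. It follows that the steady problem is the worst case for \eqref{eq:FK}, eigenvalue by eigenvalue, after an index shift of at most $m$ and up to a constant (Theorem~\ref{th:worst}). If at most two holes have diameter less than $\sqrt{2\mu/\tau}$, an explicit correction of rank at most $m$ accounts for the outliers (Theorem~\ref{th:rank}).

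The outliers do occur. For every $m$ there are polygons with $m$ holes, whose inf-sup constants are bounded below, on which $m$ eigenvalues tend to zero (Theorem~\ref{th:pin}). In three dimensions the steady condition number is again the largest, up to a constant, on convex polyhedra (Theorem~\ref{th:convex}). But there is a family of polyhedra homeomorphic to a ball, with bounded steady condition numbers, on which the condition number grows at least like $\sqrt{\tau/\mu}$ for suitable time steps (Theorem~\ref{th:fence}).

Several ingredients are classical. Cutting off a stream function near the boundary is the device of Leray and Hopf \cite{Galdi}, and logarithmic cut-offs are standard for small obstacles in the plane \cite{Allaire}. In the language of interpolation theory, our main lemma is a $K$-closedness statement \cite{Pisier} for divergence-free fields. The examples use the fact that a fine sieve strongly resists viscous flow \cite{Conca} while hardly resisting potential flow.

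Section~\ref{sec:scheme} recalls the scheme and expresses its Schur complement through a minimal energy. Section~\ref{sec:bounds} proves the spectral bounds, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:concl} concludes.

\section{The HDG Scheme and Its Schur Complement}\label{sec:scheme}

\subsection{Notation and spaces}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron. Let $\Th$ be a conforming simplicial mesh with at least two elements, and let $\Eh$ and $\Eh^o$ be its sets of facets and interior facets. We do not assume quasi-uniformity. We write $\|\cdot\|_U$ for the $L^2(U)$ norm and omit $U$ when it is the whole domain.

The constants hidden in $\lesssim$ and $\simeq$ depend only on the shape regularity of $\Th$, the polynomial degree $k\ge1$ and the stabilization parameter $\alpha$. \emph{They never depend on $\Omega$.} Inequalities between symmetric matrices refer to their quadratic forms.

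We use the spaces of \cite{FK}. The space $V_h\subset H_0(\dv;\Omega)$ is the Brezzi--Douglas--Marini space of degree $k$ with zero normal trace. The space $\widehat V_h$ consists of the tangential facet fields of degree $k-1$ that vanish on $\partial\Omega$. For $k=1$ and $d=3$ it is enlarged to the tangential traces of rigid motions. We denote by $P$ the $L^2$ projection onto the local facet space, by $\Pi_0$ the one onto piecewise constants, and by $\Qb$ the piecewise constants with zero mean. On $V_h$ we use the norm
\[
|v|_h^2=\sum_{K\in\Th}\|\nabla v\|_K^2+\sum_{F\in\Eh}h_F^{-1}\|\jmp{v}\|_F^2 ,
\]
where the jump on a boundary facet is the trace.

\subsection{Model problem and discretization}
For constants $\mu>0$, $\tau\ge0$ and $0<\lambda\le\infty$, the problem is
\[
-\dv(2\mu D(u))+\tau u+\nabla p=F,\qquad \dv u+\lambda^{-1}p=0\quad\text{in }\Omega,\qquad u|_{\partial\Omega}=0,
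\]
where $D$ is the symmetric gradient. After division by $2\mu$ we may and do assume $2\mu=1$. Thus $\tau$ and $\lambda$ stand for $\tau/(2\mu)$ and $\lambda/(2\mu)$. The velocity form of the scheme is $a_0+\tau(\cdot,\cdot)$, where
\[
a_0\big((v,\widehat v),(v,\widehat v)\big)=\sum_{K\in\Th}\Big(\|D(v)\|_K^2-2\langle D(v)n,v_t-\widehat v\rangle_{\partial K}+\frac{\alpha k^2}{h_K}\|P(v_t-\widehat v)\|_{\partial K}^2\Big)
\]
and $v_t$ is the tangential part of $v$. We fix $\alpha$ so large that $a_0$ is equivalent to the same expression without its middle term. Then
\begin{equation}\label{eq:korn}
e(v):=\min_{\widehat v\in\widehat V_h}a_0\big((v,\widehat v),(v,\widehat v)\big)\simeq|v|_h^2\qquad\forall v\in V_h .
\end{equation}
This is the discrete Korn inequality \cite{Brenner}, and its constants are independent of $\Omega$. Indeed, $\jmp{v}$ is tangential and $P$ reproduces tangential traces of rigid motions. Korn's inequality on each element therefore bounds the full jumps by $e(v)$. Nodal averaging then reduces \eqref{eq:korn} to the inequality $\|\nabla w\|\le\sqrt2\|D(w)\|$ on $H_0^1(\Omega)^d$.

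\subsection{The Schur complement as a minimal energy}
We use an $L^2$-orthonormal basis of $\Qb$, so that $\mM=\mI$, and identify functions with their coefficient vectors. By \cite[Lemma 3.3 and the proof of Lemma 3.4]{FK}, the negative Schur complement of the condensed scheme is given by
\begin{equation}\label{eq:S}
(\mS p,p)=\lambda^{-1}\|p\|^2+\sup_{v\in V_h}\frac{(p,\dv v)^2}{e(v)+\tau\|v\|^2+\lambda\|(I-\Pi_0)\dv v\|^2}.
\end{equation}
For $\lambda=\infty$ the supremum runs over fields with $\dv v\in\Qb$, and we write $\mT_\tau$ for $\mS$ in that case. By duality, for $f\in\Qb$,
\[
(\mT_\tau^{-1}f,f)=E_\tau(f):=\min\{e(v)+\tau\|v\|^2:\ v\in V_h,\ \dv v=f\}.
\]
We also need the discrete and continuous Darcy energies
\begin{align*}
E_\infty(f)&:=\min\{\|v\|^2:\ v\in V_h,\ \dv v=f\},\\
\|f\|_{-1}^2&:=\min\{\|u\|^2:\ u\in H_0(\dv;\Omega),\ \dv u=f\}=\sup_{q\in H^1(\Omega)/\R}\frac{(f,q)^2}{\|\nabla q\|^2}.
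\end{align*}
Let $(\mN p,p)=\sum_{F\in\Eh^o}h_F^{-1}\|\jmp{p}\|_F^2$. We compare $\mS$ with the two matrices
\[
\widetilde\mS=\lambda^{-1}\mI+(\mI+\tau\mN^{-1})^{-1},\qquad
\widehat\mS=\lambda^{-1}\mI+(\mT_0^{-1}+\tau\mN^{-1})^{-1}.
\]
The first is \eqref{eq:FK}. The second uses the exact steady Schur complement in place of the mass matrix.

Let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $\widetilde\mS^{-1}\mS$. Let $b_1\le b_2\le\cdots$ be those of $\mT_0$, that is, the $\sigma_j$ for $\tau=0$ and $\lambda=\infty$. Then $\beta_h=\sqrt{b_1}$ is the steady inf-sup constant of the condensed scheme.

We will use the following form of the min-max principle. Let $\mathbf A,\mathbf B$ be symmetric positive definite and $c>0$. The number of eigenvalues of $\mathbf B^{-1}\mathbf A$ below $c$ is the least codimension of a subspace on which $\mathbf A\ge c\mathbf B$. It is also the least codimension of a subspace on which $\mathbf A^{-1}\le c^{-1}\mathbf B^{-1}$.

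The next lemma collects two known constructions. For the first, compare \cite{VZ}.

\begin{lemma}\label{lem:transfer}
\textup{(i)} There is a linear map $J:V_h\to H_0^1(\Omega)^d$ that preserves the divergence and the flux through every facet, with $\|Jv\|\lesssim\|v\|$ and $\|\nabla Jv\|\lesssim|v|_h$.

\textup{(ii)} For $u\in H_0(\dv;\Omega)$ with $\dv u\in\Qb$ there is $\Pi u\in V_h$ with $\dv\Pi u=\dv u$ and $\|\Pi u\|\lesssim\|u\|$. If $u\in H_0^1(\Omega)^d$, then also $|\Pi u|_h\lesssim\|\nabla u\|$.
\end{lemma}
\begin{proof}
(i) Let $w$ be the nodal average of $v$, set to zero at boundary nodes. Then $\|v-w\|\lesssim\|v\|$ and $\sum_Kh_K^{-2}\|v-w\|_K^2\lesssim|v|_h^2$. Add normal facet bubbles to $w$ to restore the fluxes of $v$. The remaining error in the divergence has zero mean on each $K$, and we remove it by a Bogovski\u{\i} field in $H_0^1(K)^d$. By scaling, the total correction $z$ satisfies $\|z\|_K+h_K\|\nabla z\|_K\lesssim\|v-w\|_K$. Set $Jv=w+z$.

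(ii) Take the lowest-order commuting Raviart--Thomas projector of \cite[Theorem 3.2]{EGSV}. When $\dv u$ is piecewise constant, it preserves $\dv u$ and satisfies
\[
\|u-\Pi u\|_K^2\lesssim\sum_{K'\cap K\ne\emptyset}\|u-\Pi_0u\|_{K'}^2 ,
\]
with a constant depending only on shape regularity. This gives the first bound. The second follows from the Poincar\'e, trace and inverse inequalities on the elements.
\end{proof}

\begin{lemma}\label{lem:basic}
For all $\tau$, $\lambda$ and $f\in\Qb$ we have:
\begin{enumerate}
\item[(a)] $\mS\simeq\lambda^{-1}\mI+\mT_\tau$;
\item[(b)] $(\mN^{-1}f,f)\simeq E_\infty(f)\simeq\|f\|_{-1}^2$;
\item[(c)] $E_\tau(f)\simeq\min\{\|\nabla v\|^2+\tau\|v\|^2:\ v\in H_0^1(\Omega)^d,\ \dv v=f\}$;
\item[(d)] $\mS\lesssim\widehat\mS\lesssim\widetilde\mS$ and $\max_j\sigma_j\simeq1$. In particular $\kappa(\widetilde\mS^{-1}\mS)\simeq\sigma_1^{-1}$ and $\kappa(\mT_0)\simeq\beta_h^{-2}$.
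\end{enumerate}
\end{lemma}
\begin{proof}
The canonical lowest-order Raviart--Thomas interpolant of $v\in V_h$ has divergence $\Pi_0\dv v$. By scaling it is bounded on $V_h$ in both $\|\cdot\|$ and $|\cdot|_h$. Inserting it into \eqref{eq:S} gives (a).

By duality, $(\mN^{-1}f,f)$ is the minimum of $\sum_Fh_F|F|^{-1}\phi_F^2$ over all interior facet fluxes $\phi_F$ whose net outflow from each $K$ is $\int_Kf$. This sum is equivalent to the squared norm of the Raviart--Thomas field with those fluxes, which gives the first equivalence in (b). The second one, and (c), follow from Lemma~\ref{lem:transfer} and \eqref{eq:korn}.

For (d), note that $E_\tau\ge E_0+\tau E_\infty$ and $E_0(f)\gtrsim\|f\|^2$. With (a) and (b), this gives the two matrix inequalities. Now let $f$ be the divergence of the Raviart--Thomas basis function of an interior facet $F$. Then $E_\tau(f)\lesssim(1+\tau h_F^2)\|f\|^2$ and $(\mN^{-1}f,f)\ge\|f\|^4/(\mN f,f)\gtrsim h_F^2\|f\|^2$. Hence $\max_j\sigma_j\gtrsim1$ for $\lambda=\infty$, and by (a) for all $\lambda$.
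\end{proof}

\section{Spectral Bounds for the Condensed System}\label{sec:bounds}

Until Section~\ref{sec:convex} we take $d=2$. Let $Z_0$ be the unbounded component of $\R^2\setminus\Omega$, and let $Z_1,\dots,Z_m$ be the bounded ones, the \emph{holes}. For $\tau>0$ we put $r=\tau^{-1/2}$. A hole is \emph{tight} if its distance from some other $Z_i$ is less than $500r$. We write $m(\tau)\le m$ for the number of tight holes, and set $m(0)=0$. We have not tried to optimize the numerical constants.

\subsection{Combining a Stokes field with a Darcy field}
All constants in this subsection are absolute. We use two elementary facts about a function $g\in H^1$.

First, suppose that $x\in Z_j$, that $Z_j$ has diameter at least $2s$, and that $g=0$ on $Z_j$. Every circle about $x$ of radius less than $s$ meets the interior of $Z_j$. The Poincar\'e inequality on these circles gives
\begin{equation}\label{eq:circ}
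\|g\|_{B(x,s)}\lesssim s\|\nabla g\|_{B(x,s)}.
\end{equation}
Second, the mean values $g_s$ and $g_t$ over concentric discs of radii $s\le t$ satisfy
\begin{equation}\label{eq:log}
|g_s-g_t|^2\lesssim\big(1+\log(t/s)\big)\|\nabla g\|_{B(x,t)}^2 .
\end{equation}
This follows from the Poincar\'e inequality on dyadic annuli and the Cauchy--Schwarz inequality. It also holds for two nested squares with a common corner.

The first lemma corrects a field on one or two holes of arbitrarily small size.

\begin{lemma}\label{lem:small}
Let $B$ be a disc of radius between $1$ and $11$, and let $Z\subset B$ be the union of one or two holes. Let $\phi\in H^2(4B)$ and $w\in H^1(4B)^2$ satisfy $w=\curl\phi$ on $Z$. Then there is a divergence-free $y\in H_0^1(4B)^2$ with $y=w$ on $Z$ and
\[
\|y\|_{H^1}\lesssim\|\nabla^2\phi\|_{4B}+\|w\|_{H^1(4B)}=:\mathcal F .
\]
\end{lemma}
\begin{proof}
We may assume that $B$ is the unit disc. Fix $\zeta\in C_0^\infty(4B)$ with $\zeta=1$ on $B$. Choose an affine function $\ell$ with $\|\phi-\ell\|_{H^2(4B)}\lesssim\|\nabla^2\phi\|_{4B}$, and put
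\[
y_1=\curl(\zeta(\phi-\ell)),\qquad b=\curl\ell\in\R^2 .
\]
Then $\|y_1\|_{H^1}\lesssim\mathcal F$, and $w-y_1=b$ on $Z$. Let $a$ be the largest diameter of a hole in $Z$. Apply \eqref{eq:circ} to $w-y_1-b$ at a point of that hole with $s=a/2$, and then apply \eqref{eq:log} to $w-y_1$ with $t=1$. We obtain
\[
|b|^2\lesssim\log(3+1/a)\,\mathcal F^2 .
\]
It remains to find a divergence-free $y_2\in H_0^1(4B)^2$ that equals $b$ on $Z$ and has $\|\nabla y_2\|^2\lesssim|b|^2/\log(3+1/a)$. Then $y=y_1+y_2$ has the stated properties.

Let $\ell_x$ be the affine function with $\curl\ell_x=b$ and $\ell_x(x)=0$. If $a\ge10^{-2}$, take $y_2=\curl(\zeta\ell_0)$. Otherwise, fix a smooth function $\theta$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\Lambda=\log(t/s)\ge1$ define
\[
Y_{x,s,t}=\curl\Big(\theta\big(\Lambda^{-1}\log(|\cdot-x|/s)\big)\,\ell_x\Big).
\]
This field equals $b$ on $\overline B(x,s)$ and vanishes outside $B(x,t)$. In between, its gradient is $\lesssim|b|/(\Lambda|\cdot-x|)$. Hence $\|\nabla Y_{x,s,t}\|^2\lesssim|b|^2/\Lambda$.

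Choose points $x',x''$ in the two holes, with $x''=x'$ if there is only one hole. If $|x'-x''|\le3\sqrt a$, take $y_2=Y_{x',4\sqrt a,2}$. If not, take $y_2=Y_{x',a,\sqrt a}+Y_{x'',a,\sqrt a}$, where the two terms have disjoint supports. In both cases $\Lambda\simeq\log(1/a)$.
\end{proof}

Now let $u_0\in H_0^1(\Omega)^2$ and $u\in H_0(\dv;\Omega)$ have the same divergence, and extend both by zero. Their difference is divergence-free in $\R^2$, so
\begin{equation}\label{eq:psi}
u-u_0=\curl\psi,\qquad\psi\in H^1(\R^2),\qquad\psi|_{Z_0}=0,\qquad\psi|_{Z_j}=\psi_j\in\R .
\end{equation}
The function $\psi$ depends linearly on $(u_0,u)$.

\begin{lemma}\label{lem:glue}
For each $\tau>0$ there are at most $m(\tau)$ linear conditions on the pair $(u_0,u)$ with the following property. If they hold, there is $v\in H_0^1(\Omega)^2$ with $\dv v=\dv u_0$ and
\[
\|\nabla v\|^2+\tau\|v\|^2\lesssim\|\nabla u_0\|^2+\tau\|u\|^2 .
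\]
If at most two holes have diameter less than $r$, each condition has the form $\psi_j=0$.
\end{lemma}
\begin{proof}
By scaling we may take $\tau=r=1$. Put $\mathcal E=\|\nabla u_0\|+\|u\|$.

\emph{Step 1: the conditions.} Call $Z_j$ \emph{large} if its diameter is at least $1$, and \emph{small} otherwise. Thus $Z_0$ is large. Mark a point $x_j$ in each small hole. A small hole $Z_j$ is \emph{crowded} if $B(x_j,100)$ contains at least three marked points, counting $x_j$. Let $\mathcal C$ be a maximal set of indices of crowded holes for which these discs are pairwise disjoint. We impose
\begin{equation}\label{eq:cond}
\psi_j=0\ \text{ for each large tight hole},\qquad
\int_{B(x_j,1/2)}\psi=0,\quad\int_{B(x_j,1/2)}u_0=0\ \text{ for }j\in\mathcal C .
\end{equation}
Each $j\in\mathcal C$ contributes three scalar conditions. Its disc contains the marked points of at least three small holes, and these holes are tight. Since the discs are disjoint, there are at most $m(1)$ conditions in all. If there are at most two small holes, then $\mathcal C$ is empty.

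\emph{Step 2: estimates in a layer.} Let $X$ be the union of the large components and the points $x_j$, $j\in\mathcal C$. Write $X_s=\{\dist(\cdot,X)<s\}$. By the maximality of $\mathcal C$, every crowded hole lies in $X_{202}$.

Define $c$ on $X_{250}$ by $c=\psi_j$ within distance $250$ of a large hole $Z_j$ that is not tight, and $c=0$ elsewhere. By the definition of tightness, $c$ is locally constant. For $x\in X$, both $g=u_0$ and $g=\psi-c$ satisfy $\|g\|_{B(x,1/2)}\lesssim\|\nabla g\|_{B(x,1/2)}$. On a large component this follows from \eqref{eq:circ}, and at $x_j$ it follows from the zero means in \eqref{eq:cond}. By the Poincar\'e inequality, the same bound holds on $B(x,205)$ and on $B(x,206)$.

We sum these bounds over a maximal $1$-separated subset of $X$. The discs have bounded overlap, so
\begin{equation}\label{eq:layer}
\|u_0\|_{X_{205}}\lesssim\|\nabla u_0\|,\qquad
\|\psi-c\|_{X_{204}}\lesssim\|\nabla\psi\|_{X_{205}}\le\|u\|+\|u_0\|_{X_{205}}\lesssim\mathcal E .
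\end{equation}

\emph{Step 3: smoothing and cutting off.} Let $\omega$ be a fixed mollifier supported in the unit disc. Choose $\eta\in C^\infty(\R^2)$ supported in $X_{203}$ and equal to $1$ on $X_{202}$, with derivatives up to order two bounded by absolute constants. Set
\[
\chi=\eta\,(\omega*\psi-c),\qquad\phi=\omega*\psi-\chi,\qquad v_1=u_0+\curl\phi .
\]
On the support of $\eta$ we have $\omega*\psi-c=\omega*(\psi-c)$. Hence $\|\chi\|_{H^2(\R^2)}\lesssim\mathcal E$ by \eqref{eq:layer}. By \eqref{eq:psi},
\[
v_1=(u_0-\omega*u_0)+\omega*u-\curl\chi .
\]
In $H^1(\R^2)$, the first term is bounded by a multiple of $\|\nabla u_0\|$ and the second by a multiple of $\|u\|$. Therefore
\begin{equation}\label{eq:v1}
\|v_1\|_{H^1(\R^2)}\lesssim\mathcal E,\qquad\|\nabla^2\phi\|_{\R^2}=\|\nabla(v_1-u_0)\|_{\R^2}\lesssim\mathcal E .
\end{equation}
Clearly $\dv v_1=\dv u_0$. On $X_{202}$ we have $\phi=c$ and hence $v_1=u_0$. So $v_1$ vanishes on every component contained in $X_{202}$.

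\emph{Step 4: the remaining holes.} A hole $Z_j$ that is not contained in $X_{202}$ is small and not crowded, and $\dist(x_j,X)>201$. If no other marked point lies within distance $10$ of $x_j$, we take the group $Z=Z_j$ and the disc $B=B(x_j,1)$. Otherwise there is exactly one such point $x_i$, and we take $Z=Z_j\cup Z_i$ and $B=B(x_j,11)$.

In both cases $Z\subset B$, and $4B$ meets no component outside $Z$. Two groups are equal or disjoint, because the holes that generate them are not crowded. We keep one disc for each group. The centers are then more than $10$ apart, so the discs $4B$ have bounded overlap.

On every hole $u_0=0$, and so $v_1=\curl\phi$ there. Lemma~\ref{lem:small} with $w=v_1$ gives a divergence-free field $y_B$ for each group. The field $v=v_1-\sum_By_B$ vanishes outside $\Omega$ and has the divergence of $u_0$. By \eqref{eq:v1} and the bounded overlap, $\|v\|_{H^1}\lesssim\mathcal E$.
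\end{proof}

\subsection{The Schur complement on a polygon}
For $f\in\Qb$, let $v_0(f)$ and $v_\infty(f)$ be the minimizers that define $E_0(f)$ and $E_\infty(f)$. Both depend linearly on $f$.

\begin{theorem}[Steady and Darcy parts]\label{th:sum}
Let $d=2$. For all $\tau$ and $\lambda$, every eigenvalue of $\widehat\mS^{-1}\mS$ is $\lesssim1$, and all but at most $m(\tau)$ of them are $\gtrsim1$. In particular, $\mS\simeq\widehat\mS$ on every simply connected polygon.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:basic}(d). For $\tau>0$, apply Lemma~\ref{lem:glue} to $u_0=Jv_0(f)$ and $u=v_\infty(f)$. Its conditions define a subspace $Q_\tau\subset\Qb$ of codimension at most $m(\tau)$. By Lemmas~\ref{lem:transfer}(i) and \ref{lem:basic}(b),(c),
\begin{equation}\label{eq:main}
E_\tau(f)\lesssim E_0(f)+\tau(\mN^{-1}f,f)\qquad\forall f\in Q_\tau .
\end{equation}
For $\tau=0$ this is trivial, with $Q_0=\Qb$. By the min-max principle, $\mT_\tau\gtrsim(\mT_0^{-1}+\tau\mN^{-1})^{-1}$ on a subspace of codimension at most $m(\tau)$. We add $\lambda^{-1}\mI$ to both sides and use Lemma~\ref{lem:basic}(a).
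\end{proof}

Thus, on a simply connected polygon, any approximation of $\mT_0^{-1}$ extends to all time steps by adding $\tau\mN^{-1}$, and only a fixed factor is lost. Taking the inverse mass matrix as that approximation gives the next result.

\begin{theorem}[Comparison with the steady problem]\label{th:worst}
Let $d=2$. For all $\tau$ and $\lambda$,
\[
\sigma_{j+m(\tau)}\gtrsim b_j\qquad\text{for }1\le j\le\dim\Qb-m(\tau).
\]
If $\Omega$ is simply connected, or more generally if $m(\tau)=0$, then $\kappa(\widetilde\mS^{-1}\mS)\lesssim\kappa(\mT_0)\simeq\beta_h^{-2}$.
\end{theorem}
\begin{proof}
On the orthogonal complement of the first $j-1$ eigenvectors of $\mT_0$ we have $E_0(f)\le b_j^{-1}\|f\|^2$. Intersect this space with $Q_\tau$. Since $b_j\lesssim1$, the estimate \eqref{eq:main} gives $\mT_\tau^{-1}\lesssim b_j^{-1}(\mI+\tau\mN^{-1})$ on a subspace of codimension at most $j-1+m(\tau)$. By the min-max principle and Lemma~\ref{lem:basic}(a), $\mS\gtrsim b_j\widetilde\mS$ on a subspace of at most that codimension. This is the first claim. The second follows from Lemma~\ref{lem:basic}(d).
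\end{proof}

We can identify the source of the outliers. The Stokes and Darcy minimizers may divide the flow differently between the two sides of a hole. For each hole, fix a path $\gamma_j$ of mesh edges from $Z_0$ to $Z_j$, and let $\Phi(v)\in\R^m$ be the vector of fluxes of $v$ across these paths. For the field \eqref{eq:psi} with piecewise $H^1$ data, the $j$-th flux is $\pm\psi_j$.

The map $\Phi$ takes the divergence-free fields of $V_h$ onto $\R^m$. To see this, take curls of continuous piecewise linear functions that are constant on each boundary component. We may therefore define $\mG:\Qb\to\R^m$ and two symmetric positive definite $m\times m$ matrices by
\[
\mG f=\Phi\big(v_\infty(f)-v_0(f)\big),\qquad
\xi^T\mR_0\xi=\min e(z),\qquad\xi^T\mR_\infty\xi=\min\|z\|^2 .
\]
Both minima run over $z\in V_h$ with $\dv z=0$ and $\Phi(z)=\xi$. None of the three matrices depends on $\tau$ or $\lambda$.

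\begin{theorem}[Correction of rank at most $m$]\label{th:rank}
Let $d=2$ and $\tau>0$, and suppose that at most two holes have diameter less than $\tau^{-1/2}$. Then, for all $\lambda$,
\[
\mS\simeq\lambda^{-1}\mI+\Big(\mT_0^{-1}+\tau\mN^{-1}+\mG^T\big(\mR_0^{-1}+\tau^{-1}\mR_\infty^{-1}\big)^{-1}\mG\Big)^{-1}.
\]
\end{theorem}
\begin{proof}
Let $E_\tau^*(f)$ be the minimum of $e(v)+\tau\|w\|^2$ over all $v,w\in V_h$ with $\dv v=\dv w=f$ and $\Phi(v)=\Phi(w)$. Taking $v=w$ shows that $E_\tau^*\le E_\tau$. Conversely, $J$ preserves facet fluxes, so for any admissible $v,w$ the pair $(Jv,w)$ has $\psi_j=0$ for all $j$. Lemmas~\ref{lem:glue} and \ref{lem:basic}(c) then give $E_\tau\lesssim E_\tau^*$.

Write $v=v_0(f)+z$ and $w=v_\infty(f)+z'$ with $z,z'$ divergence-free. These splittings are orthogonal for $e$ and for $\|\cdot\|^2$, respectively. The flux constraint becomes $\Phi(z)-\Phi(z')=\mG f$. Hence
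\[
E_\tau^*(f)=E_0(f)+\tau E_\infty(f)+\min_{\xi-\xi'=\mG f}\big(\xi^T\mR_0\xi+\tau\,\xi'^T\mR_\infty\xi'\big).
\]
The last minimum equals $(\mG f)^T(\mR_0^{-1}+\tau^{-1}\mR_\infty^{-1})^{-1}\mG f$. Lemma~\ref{lem:basic}(a),(b) completes the proof.
\end{proof}

\subsection{Convex domains}\label{sec:convex}
For convex domains, the Bogovski\u{\i} argument of \cite{MSW} and an affine change of variables suffice in both dimensions. Let $\varrho\ge1$ be the ratio of the longest to the shortest axis of the John ellipsoid of $\Omega$.

\begin{theorem}[Convex domains]\label{th:convex}
If $\Omega\subset\R^d$ is convex, $d=2,3$, then $\kappa(\widetilde\mS^{-1}\mS)\lesssim\varrho^2\simeq\kappa(\mT_0)$ for all $\tau$ and $\lambda$.
\end{theorem}
\begin{proof}
After a translation, $\Omega=A\Omega'$ with $B(0,1)\subset\Omega'\subset B(0,d)$ and $|A|\,|A^{-1}|=\varrho$. Let $\mathcal B$ be the Bogovski\u{\i} operator with a fixed kernel function supported in $B(0,1)$. By \cite{CM}, it is a right inverse of the divergence on data with zero mean, and it preserves the property of being supported in $\overline{\Omega'}$. It is also bounded from $H^s(\R^d)$ to $H^{s+1}(\R^d)$, for $s=0$ and $s=-1$, on data supported in $\overline B(0,d)$. These bounds do not involve $\Omega'$.

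For $f\in\Qb$ put $v(Ax)=A\,\mathcal B(f\circ A)(x)$. Then $v\in H_0^1(\Omega)^d$, $\dv v=f$ and $\|\nabla v\|\lesssim\varrho\|f\|$. If $u\in H_0(\dv;\Omega)$ has divergence $f$, then $f\circ A=\dv(A^{-1}u\circ A)$ in $\R^d$, so $\|v\|\lesssim\varrho\|u\|$. Hence $E_\tau(f)\lesssim\varrho^2(\|f\|^2+\tau\|f\|_{-1}^2)$. By Lemma~\ref{lem:basic}, $\kappa(\widetilde\mS^{-1}\mS)\lesssim\varrho^2$, and this includes the case of $\kappa(\mT_0)$.

It remains to prove $\kappa(\mT_0)\gtrsim\varrho^2$, and we may assume that $\varrho$ is large. Scale so that the shortest semi-axis has length one. Then $h_K\lesssim1$, and $\|v\|\lesssim\|\nabla v\|$ on $H_0^1(\Omega)^d$. Let $q$ be the coordinate along the longest axis, shifted to have zero mean, and let $f=\Pi_0q$. Then $\|q\|^2\gtrsim\varrho^2|\Omega|$ and $\|q-f\|^2\lesssim|\Omega|$, so $\|f\|^2\gtrsim\varrho^2|\Omega|$. If $v\in H_0^1(\Omega)^d$ has divergence $f$, then
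\[
\|f\|^2=-(v,\nabla q)\lesssim|\Omega|^{1/2}\|\nabla v\| .
\]
By Lemma~\ref{lem:basic}(c), $E_0(f)\gtrsim\varrho^2\|f\|^2$.
\end{proof}

\section{Examples}\label{sec:examples}

Throughout this section $\lambda=\infty$. Each domain is a box containing a thin wall with gaps. Let $n\ge8$ be an integer and $\delta=1/n$. Let $\Gamma$ be a union of intervals $(i\delta,(i+1)\delta)$ whose closures are disjoint and contained in $(-1,0)$. Put $W=([-1,0]\setminus\Gamma)\times[0,\delta]$ and
\begin{align*}
\Omega&=(-1,1)^2\setminus W, & \mathcal G&=\Gamma\times(0,\delta) && (d=2),\\
\Omega&=(-1,1)^3\setminus(W\times[-1,0]), & \mathcal G&=\Gamma\times(0,\delta)\times(-1,0) && (d=3).
\end{align*}
The set $\mathcal G$ is the union of the gaps. For $d=2$ there is one hole for each gap. For $d=3$ the pieces of the wall stand on the floor of the box, and $\Omega$ is homeomorphic to a ball. The mesh is any shape-regular simplicial refinement of the Cartesian grid of width $\delta$. Uniform meshes are allowed.

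Let $s(x_2)$ be the continuous function that equals $-1$ for $x_2\le0$, equals $1$ for $x_2\ge\delta$, and is linear in between.

\begin{lemma}\label{lem:wall}
On these domains $\beta_h\gtrsim1$, uniformly in $n$ and $\Gamma$. Moreover, let $g\not\equiv0$ be a Lipschitz function on $\Omega$ that vanishes on $(\Omega\cap\{0<x_2<\delta\})\setminus\overline{\mathcal G}$. Then, for $\tau>0$ and $f\in\Qb$,
\begin{equation}\label{eq:test}
E_\tau(f)\gtrsim\frac{(f,sg)^2}{\tau^{-1}\|\nabla g\|^2+\|g\|_{\mathcal G}^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Omega_0$ be the domain obtained for $\Gamma=\emptyset$. It is a union of three or four boxes whose side lengths and overlaps are bounded below. Its inf-sup constant is therefore bounded below \cite[Section III.3]{Galdi}.

For each grid cell $G\subset\mathcal G$, let $G'=G+\delta e_2\subset\Omega_0$, and let $f_G$ be the mean of $f$ on $G$. The function $f1_G-f_G1_{G'}$ has zero mean on the box formed by $G$ and $G'$. It is thus the divergence of an $H_0^1$ field on that box, whose gradient has norm $\lesssim\|f\|_G$. These boxes are disjoint. What remains of $f$ is supported in $\overline{\Omega_0}$, has zero mean and has norm at most $2\|f\|$. By Lemma~\ref{lem:basic}(c), $E_0(f)\lesssim\|f\|^2$, which is the first claim.

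If $v\in H_0^1(\Omega)^d$, then $v$ vanishes on both sides of each gap, so $\|v\|_{\mathcal G}\le\delta\|\nabla v\|$. If also $\dv v=f$, then
\[
|(f,sg)|=|(v,\nabla(sg))|\le\|\nabla g\|\,\|v\|+\frac2\delta\|g\|_{\mathcal G}\|v\|_{\mathcal G}\le\|\nabla g\|\,\|v\|+2\|g\|_{\mathcal G}\|\nabla v\| .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(c) give \eqref{eq:test}.
\end{proof}

By the min-max principle and Lemma~\ref{lem:basic}(b), we have $\sigma_j\lesssim\vartheta$ as soon as
\begin{equation}\label{eq:crit}
\|f\|^2+\tau\|f\|_{-1}^2\lesssim\vartheta\,E_\tau(f)\qquad\text{on a $j$-dimensional subspace of }\Qb .
\end{equation}
Since $\beta_h\gtrsim1$, we also have $\widehat\mS\simeq\widetilde\mS$. The examples therefore apply to Theorem~\ref{th:sum} as well as to Theorem~\ref{th:worst}.

\subsection{A wall with $m$ narrow gaps}

\begin{theorem}[One outlier for each hole]\label{th:pin}
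Let $d=2$ and $m\ge1$, and let $n$ be a sufficiently large multiple of $m+1$. Let $\Gamma$ consist of the intervals $(t_j,t_j+\delta)$ with $t_j=-j/(m+1)$, $1\le j\le m$. Then $\Omega$ has $m$ holes and $\beta_h\gtrsim1$. For $\tau=n^2/\lceil\sqrt{\log n}\,\rceil^2$,
\[
\sigma_m\lesssim\frac{\log\log n}{\log n}.
\]
\end{theorem}
\begin{proof}
Put $\ell=\lceil\sqrt{\log n}\,\rceil$ and $\varepsilon=\ell\delta=\tau^{-1/2}$. On the two sides of the $j$-th gap take the squares
\[
Q_j^+=(t_j,t_j+\varepsilon)\times(\delta,\delta+\varepsilon),\qquad Q_j^-=(t_j,t_j+\varepsilon)\times(-\varepsilon,0).
\]
For $c\in\R^m$ let $f=\varepsilon^{-2}\sum_jc_j(1_{Q_j^+}-1_{Q_j^-})\in\Qb$. Then $\|f\|^2=2\tau|c|^2$.

Let $q\in H^1(\Omega)$. The corner cells of $Q_j^\pm$ next to the gap form, together with the gap, a $\delta\times3\delta$ rectangle. We apply the Poincar\'e inequality on this rectangle and \eqref{eq:log} on each square. This shows that the means of $q$ over $Q_j^+$ and $Q_j^-$ differ by at most a constant times $\sqrt{1+\log\ell}$ times the norm of $\nabla q$ on the two squares and the gap. These sets are disjoint for different $j$. Hence $\|f\|_{-1}^2\lesssim(1+\log\ell)|c|^2$, and
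\[
\|f\|^2+\tau\|f\|_{-1}^2\lesssim\tau|c|^2\log\log n .
\]

Let $\rho=1/(4m+4)$, and take $n$ so large that $L=\log(\rho/(4\varepsilon))\ge\frac12\log n$. Let $g_j$ equal $1$ within distance $4\varepsilon$ of the point $\xi_j=(t_j,0)$, equal $0$ beyond distance $\rho$, and equal $L^{-1}\log(\rho/|x-\xi_j|)$ in between. The $g_j$ have disjoint supports, and $g=\sum_jc_jg_j$ is admissible in Lemma~\ref{lem:wall}. We have
\[
(f,sg)=2|c|^2,\qquad\|\nabla g\|^2\le\frac{2\pi|c|^2}{L},\qquad\|g\|_{\mathcal G}^2=\delta^2|c|^2\le\frac{|c|^2}{\tau\log n}.
\]
By \eqref{eq:test}, $E_\tau(f)\gtrsim\tau|c|^2\log n$. The claim follows from \eqref{eq:crit}.
\end{proof}

Thus the shift in Theorem~\ref{th:worst} cannot be lowered to $m-1$.\subsection{A fence}

\begin{theorem}[Algebraic growth]\label{th:fence}
Let $d\in\{2,3\}$, and let $n\ge64$ be a power of $4$. Let $\Gamma$ consist of all intervals $(2i\delta,(2i+1)\delta)$ contained in $I=(-\frac34,-\frac14)$. Then $\beta_h\gtrsim1$, while for $\tau=n$,
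\[
\sigma_j\lesssim j^{1/(d-1)}\,\tau^{-1/2}\qquad\text{for all }j .
\]
In particular $\kappa(\widetilde\mS^{-1}\mS)\gtrsim\sqrt\tau$.
\end{theorem}
\begin{proof}
Put $\varepsilon=\tau^{-1/2}$, which is a multiple of $2\delta$. Let $\rho$ be a power of $2$ with $\varepsilon\le\rho\le\frac18$. In the coordinates other than $x_2$, divide $I^{d-1}$ into cubes of side $\rho$ and keep every third one in each direction. This gives at least $(6\rho)^{1-d}$ cubes $P_i$, at mutual distance at least $2\rho$. Let $P_i'=P_i\cap\{x_1\in\Gamma\}$, which has measure $\rho^{d-1}/2$.

Given coefficients $c_i$, let $f=c_i\,s(x_2)/\varepsilon$ at the points over $P_i'$ with $x_2\in(-\varepsilon,0)\cup(\delta,\delta+\varepsilon)$, and let $f=0$ elsewhere. Then $f\in\Qb$ and $\|f\|^2=\varepsilon^{-1}\rho^{d-1}|c|^2$.

The field $u=e_2\int_{-1}^{x_2}f\,dx_2$ passes straight through the gaps. It belongs to $H_0(\dv;\Omega)$, has divergence $f$, and satisfies $\|u\|^2\lesssim\varepsilon\rho^{d-1}|c|^2$. Hence
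\[
\|f\|^2+\tau\|f\|_{-1}^2\lesssim\sqrt\tau\,\rho^{d-1}|c|^2 .
\]

Let $\widehat P_i$ be the box over $P_i$ with $|x_2|\le2\rho$, and let $g=\sum_ic_i\,(1-\dist(\cdot,\widehat P_i)/\rho)_+$. The terms have non-overlapping supports. These lie in $\{x_1<0\}$, and also in $\{x_3<0\}$ if $d=3$, so $g$ is admissible in Lemma~\ref{lem:wall}. Since $\delta=1/\tau$,
\[
(f,sg)=\rho^{d-1}|c|^2,\qquad\|\nabla g\|^2\lesssim\rho^{d-2}|c|^2,\qquad\|g\|_{\mathcal G}^2\lesssim\tau^{-1}\rho^{d-1}|c|^2 .
\]
By \eqref{eq:test}, $E_\tau(f)\gtrsim\tau\rho^d|c|^2$. So \eqref{eq:crit} gives $\sigma_j\lesssim(\rho\sqrt\tau)^{-1}$ for $j\le(6\rho)^{1-d}$.

Given $j$, choose the largest power of $2$ with $\rho\le\frac18j^{-1/(d-1)}$. If $\rho\ge\varepsilon$, the bound just proved is the claim. If $\rho<\varepsilon$, the claim follows from $\sigma_j\lesssim1$. The statement on the condition number follows from Lemma~\ref{lem:basic}(d).
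\end{proof}

\begin{remark}
For $d=3$ these domains are topological balls, so Theorem~\ref{th:worst} has no three-dimensional version with a shift that depends only on the topology. Both the steady and the Darcy inf-sup conditions hold uniformly in the two examples. These conditions alone therefore do not imply a bound that is uniform in $\tau$. There is no conflict with \cite{MSW}, where the domain is fixed, or with the conclusion of \cite{FK} for convex domains, which Theorem~\ref{th:convex} confirms with a constant depending on the aspect ratio.
\end{remark}

\section{Conclusion}\label{sec:concl}

We compared the preconditioned Schur complement of the condensed divergence-conforming HDG scheme with its steady counterpart, using constants that do not depend on the domain. On a polygon, the time step and the compressibility can add at most one outlying eigenvalue for each hole, and this number is attained. In three dimensions the steady condition number controls all the others on convex polyhedra, but not on all polyhedra homeomorphic to a ball. The results concern the pressure block, with constant coefficients and Dirichlet boundary conditions. We have not determined the best constants, and in particular we do not claim that the condition number is monotone in $\tau$.

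\end{document}
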